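# A short proof of the error rate improvement of integrative linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Summary

When several types of data are recorded for each subject, a classifier can use all of them or only one. Li & Li (2018) proved that, for two normal classes, their integrative linear discriminant analysis rule is asymptotically more accurate than discriminant analysis of any single type. We give a short, self-contained proof of this guarantee and of the accompanying rate of convergence to the Bayes error. Completing a square shows that an estimated linear rule is at least as accurate as the Bayes rule of a problem with a smaller Mahalanobis distance. Both results follow from one bound on the distance lost, under no additional assumptions, and the factor of improvement is explicit.

*Some key words:* Bayes error; High-dimensional classification; Integrative analysis; Linear discriminant analysis; Mahalanobis distance; Regularization.

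## 1. Introduction

Studies in genomics and neuroimaging often collect several kinds of measurements from each subject. Pooling them cannot raise the Bayes error, but it adds parameters to estimate, so it need not improve a fitted classifier. Li & Li (2018) resolved this trade-off for a penalized linear discriminant rule. Their Theorem 1 gives the rate at which the ratio of its error rate to the Bayes error tends to one. Their main result, Theorem 2, deduces that the rule outperforms single-type discriminant analysis when pooling increases the Mahalanobis distance by a fixed amount.

The error rate of a linear rule is an average of two normal tail probabilities, each evaluated at a random ratio of a mean to a standard deviation. The established analysis approximates the numerator and the denominator separately, then the ratio, and then the tail probability. Shao et al. (2011) proceeded in this way for a thresholded rule, treating bounded and divergent Mahalanobis distances as separate cases. Cai & Liu (2011, Theorem 3) took the same route for the linear programming discriminant rule, and their rate is the one that Li & Li (2018) extended to several data types. Feng (2026, § 5·6) presents related results for elliptical distributions. Under exact sparsity and eigenvalue conditions, which are not assumed here, second-order expansions give faster rates for other rules (Cai & Zhang, 2019; Fang et al., 2023).

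In this article, we replace that chain of approximations by one inequality. The squared ratio is bounded below by a quadratic function of the classification direction, which is essentially the population version of the criterion that the method optimizes. It therefore suffices to compare the penalized objective at two points. We need no approximation of the numerator or denominator, no expansion of the normal tail, no Karush–Kuhn–Tucker conditions, and no distinction between bounded and divergent distances. The improvement guarantee follows directly, without passing through the convergence rate. The probabilistic input is a single union bound over normal and chi-squared variables, together with the central limit theorem when the dimension stays bounded.

Several ingredients are known. The quadratic bound underlies the classical equivalence of Fisher's criterion and least squares, and Fan et al. (2012, Remark 2) used a quadratic utility as a proxy for the error rate. Girard (2009) bounded the excess risk of a linear rule through its angle to the Bayes direction. Our Proposition 1 is a form of the Mills ratio bounds of Gordon (1941). Our Lemma 2 uses the standard slow-rate argument for the lasso (Bühlmann & van de Geer, 2011, Ch. 6), in a form close to that of Gaynanova (2020, Theorem 1 and Corollary 1) for penalized optimal scoring. Treating the standardized Bayes direction as one more coordinate follows Cai & Liu (2011). Our contribution is the reduction in Lemma 1, which joins these ingredients directly, and we prove each of them in full. We have not seen the online supplement of Li & Li (2018), so our account of their argument rests on their main text. Their separate results on variable selection, outliers and missing data are not considered here.

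## 2. Methodology

### 2·1. *Bayes error*

Let the label $Y$ take the values $0$ and $1$ with equal probability, and let $X\mid Y=k\sim N(\mu_k,\Sigma)$ in $\mathbb R^d$, where $d\geqslant2$ and $\Sigma=(\sigma_{ij})$ is positive definite. Write

$$
\delta=\mu_0-\mu_1,\qquad \mu=(\mu_0+\mu_1)/2,\qquad \beta^*=\Sigma^{-1}\delta,\qquad \Delta_d=\delta^{\mathrm T}\Sigma^{-1}\delta .
$$

The smallest error rate of any classifier depends only on the Mahalanobis distance $\Delta_d$. It equals

$$
R_d^*=B(\Delta_d),\qquad B(s)=\Phi(-s^{1/2}/2),
$$

where $\Phi$ is the standard normal distribution function. The function $B$ is decreasing, and the following proposition says how fast.

**Proposition 1.** *On $[0,\infty)$, the function $e^{s/8}B(s)$ is decreasing and the function $s^{1/2}e^{s/8}B(s)$ is increasing.*

The first statement turns a gain in distance into a proportional reduction of the error. The second limits the harm done by a small loss of distance.

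### 2·2. *Integrative linear discriminant analysis*

The training data are independent observations $X_{ki}\sim N(\mu_k,\Sigma)$ $(i=1,\ldots,n_k;\ k=0,1)$, with $n=n_0+n_1$. Let $\hat\mu_k$ be the sample mean of class $k$, and put

$$
\hat\delta=\hat\mu_0-\hat\mu_1,\qquad \hat\mu=(\hat\mu_0+\hat\mu_1)/2,\qquad 
\hat\Sigma=\frac1n\sum_{k=0}^1\sum_{i=1}^{n_k}(X_{ki}-\hat\mu_k)(X_{ki}-\hat\mu_k)^{\mathrm T}.
$$

The $d$ coordinates come from $M$ data types. They are partitioned into groups $S_j$ of size at most $M$, each collecting the measurements of one variable across types. For $\alpha\in[0,1]$, define the norm

$$
\|v\|_{1,G}=\sum_j\bigl\{(1-\alpha)\|v_{S_j}\|_1+\alpha\|v_{S_j}\|_2\bigr\}.
$$

The classifier of Li & Li (2018) takes a minimizer $\hat\beta$ of

$$
F(\beta)=\tfrac12\beta^{\mathrm T}\hat\Sigma\beta-\hat\delta^{\mathrm T}\beta+\lambda_n\|\beta\|_{1,G}\tag{1}
$$

and assigns $x$ to class $0$ exactly when $\hat\beta^{\mathrm T}(x-\hat\mu)\geqslant0$. Because the groups may have unequal sizes, (1) covers both of their formulations, (3) and (5). The group structure enters our argument only through the Cauchy–Schwarz bound

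$$
\|v\|_1\leqslant M^{1/2}\|v\|_{1,G}.\tag{2}
$$

## 3. Theory

Let $R_n$ be the error rate of this classifier, conditional on the training data. All parameters, including $d$, $M$ and $\alpha$, may depend on $n$. Write $\|v\|_\Sigma=(v^{\mathrm T}\Sigma v)^{1/2}$, and define

$$
D_n=\|\hat\beta-\beta^*\|_\Sigma^2+4\,|\hat\beta^{\mathrm T}(\hat\mu-\mu)|.
$$

Our first lemma shows that estimation costs at most $D_n$ units of Mahalanobis distance. It is deterministic, and holds however $\hat\beta$ and $\hat\mu$ are obtained.

**Lemma 1.** *If $D_n<\Delta_d$, then $R_n\leqslant B(\Delta_d-D_n)$.*

To bound $D_n$ we use the following conditions, in which $c_0>0$ is a constant.

*Condition 1.* The variances satisfy $\max_j\sigma_{jj}\leqslant c_0$.

*Condition 2.* The distance satisfies $\Delta_d\geqslant c_0^{-1}$.

*Condition 3.* With $\varphi_n=M\{(\log d)/n\}^{1/2}$, we have $\varphi_n\|\beta^*\|_{1,G}^2\to0$.

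Conditions 1 and 2 are those of Li & Li (2018). Their third condition contains ours and also requires $\nu_n\|\beta^*\|_{1,G}\to0$, where $\nu_n=\Delta_d^{1/2}\varphi_n$. We do not need that requirement, although it holds automatically when $M$ is bounded.

**Lemma 2.** *Suppose that Conditions 1–3 hold and that $n_k/n\to\tilde c_k\in(0,1)$ $(k=0,1)$. Fix $C_2>0$, and let $\lambda_n=C_0\{M\Delta_d(\log d)/n\}^{1/2}$ with $C_0$ a sufficiently large constant. For all large $n$, with probability at least $1-8d^{-C_2}$, the function (1) has a minimizer and every minimizer satisfies*

$$
D_n\leqslant\epsilon_n,\qquad \epsilon_n=17\,C_0\,c_0^{1/2}\,\varphi_n\|\beta^*\|_{1,G}^2 .
$$

The two lemmas and the second half of Proposition 1 give the rate of convergence.

**Theorem 1.** *Under the assumptions of Lemma 2, for all large $n$ and with probability at least $1-8d^{-C_2}$,*

$$
0\leqslant\frac{R_n}{R_d^*}-1\leqslant\frac{e^{\epsilon_n/8}}{(1-c_0\epsilon_n)^{1/2}}-1=O\bigl(\varphi_n\|\beta^*\|_{1,G}^2\bigr).
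$$

This implies Theorem 1 of Li & Li (2018), whose bound is $O(\nu_n\|\beta^*\|_{1,G}+\varphi_n\|\beta^*\|_{1,G}^2)$. Using the first half of Proposition 1 instead gives the improvement guarantee. Let $\Delta_p$ be the largest of the $M$ Mahalanobis distances computed from the individual data types.

*Condition 4.* There is a constant $c_1>0$ with $\Delta_d-\Delta_p\geqslant c_1$.

**Theorem 2.** *Suppose that the assumptions of Lemma 2 and Condition 4 hold. Let $R_{2n}=R_n$, and let $R_{1n}$ be the conditional error rate of any classifier that uses only one data type of the new observation. There is a deterministic sequence $\eta_n\to0$ such that, with probability tending to one,*

$$
\frac{R_{2n}}{R_{1n}}\leqslant\exp\{-(\Delta_d-\Delta_p-\eta_n)/8\}.
$$

*In particular, on these events,*

$$
\limsup_{n\to\infty}\frac{R_{2n}}{R_{1n}}\leqslant e^{-c_1/8}<1.
$$

This is Theorem 2 of Li & Li (2018), with an explicit factor of improvement. The competing classifier need not be linear or consistent, and $d$ need not diverge. If $\Delta_d-\Delta_p\to\infty$, the ratio tends to zero in probability.

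## Supplementary material

This section contains all proofs. We abbreviate $\Delta=\Delta_d$, $\|\cdot\|=\|\cdot\|_{1,G}$ and $b=\|\beta^*\|$.

### *Proof of Proposition 1*

Substituting $x=(s+u)^{1/2}/2$ in $B(s)=(2\pi)^{-1/2}\int_{s^{1/2}/2}^\infty e^{-x^2/2}\,\mathrm dx$ gives

$$
e^{s/8}B(s)=\frac1{4(2\pi)^{1/2}}\int_0^\infty\frac{e^{-u/8}}{(s+u)^{1/2}}\,\mathrm du .
$$

For each $u>0$, the quantity $1/(s+u)$ decreases in $s$ and $s/(s+u)$ increases in $s$. ∎

### *Proof of Lemma 1*

Fix the training data and the class $Y=k$. The signed score $(-1)^k\hat\beta^{\mathrm T}(X-\hat\mu)$ is normal, with mean and variance

$$
\xi=\hat\beta^{\mathrm T}\delta/2-(-1)^k\hat\beta^{\mathrm T}(\hat\mu-\mu),\qquad \sigma^2=\|\hat\beta\|_\Sigma^2 .
$$

Since $2\hat\beta^{\mathrm T}\delta-\sigma^2=\Delta-\|\hat\beta-\beta^*\|_\Sigma^2$, we have $4\xi-\sigma^2\geqslant\Delta-D_n>0$. Hence $\xi>0$, which forces $\hat\beta\neq0$ and $\sigma>0$. Expanding $(2\xi/\sigma-\sigma)^2\geqslant0$ yields

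$$
4\xi^2/\sigma^2\geqslant4\xi-\sigma^2\geqslant\Delta-D_n .
$$

The error probability in either class is therefore $\Phi(-\xi/\sigma)=B(4\xi^2/\sigma^2)\leqslant B(\Delta-D_n)$. ∎

### *Proof of Lemma 2*

Put $\kappa=(c_0M)^{1/2}$ and $r=\{(\log d)/n\}^{1/2}$. Condition 1 gives $|\sigma_{ij}|\leqslant c_0$, so Condition 2 and (2) imply

$$
c_0^{-1}\leqslant\Delta=\|\beta^*\|_\Sigma^2\leqslant c_0\|\beta^*\|_1^2\leqslant\kappa^2b^2.\tag{S1}
$$

Thus $\Delta r\leqslant c_0\varphi_nb^2\to0$, and so $r\to0$. Define $\tau$ by $\lambda_n=2\tau\kappa(\Delta^{1/2}+2)$. By Condition 2,

$$
\frac{C_0r}{2c_0^{1/2}+4c_0}\leqslant\tau\leqslant\frac{C_0r}{2c_0^{1/2}},\tag{S2}
$$

and we take $n$ large enough that $\tau\leqslant1$.

*Step 1: a union bound.* Let $T$ consist of $\Delta^{-1/2}\beta^*$ and the $d$ coordinate vectors multiplied by $c_0^{-1/2}$. Every $u\in T$ has $\|u\|_\Sigma\leqslant1$. With $A=\hat\Sigma-\Sigma$, consider the event

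$$
|u^{\mathrm T}Av|\leqslant\tau,\qquad |u^{\mathrm T}(\hat\mu_k-\mu_k)|\leqslant\tau\qquad(u,v\in T;\ k=0,1).\tag{S3}
$$

Each $u^{\mathrm T}(\hat\mu_k-\mu_k)$ is centred normal with variance at most $1/n_k$, so its absolute value exceeds $\tau$ with probability at most $2e^{-n_k\tau^2/2}$.

For fixed $w$, we have $w^{\mathrm T}Aw=\|w\|_\Sigma^2(W/n-1)$ with $W\sim\chi^2_{n-2}$. For $|t|\leqslant1/4$,

$$
E\,e^{t(W-n)}=(1-2t)\{e^{-t}(1-2t)^{-1/2}\}^n\leqslant(1-2t)e^{2nt^2}.
$$

Markov's inequality with $t=\pm\tau/4$ shows that $|w^{\mathrm T}Aw|\leqslant\tau\|w\|_\Sigma^2$ fails with probability at most $2e^{-n\tau^2/8}$. Apply this to the vectors $w_\pm=(u\pm v)/2$ with $u,v\in T$, of which at most $(d+1)^2$ are nonzero and distinct up to sign. The first inequality in (S3) then follows from

$$
u^{\mathrm T}Av=w_+^{\mathrm T}Aw_+-w_-^{\mathrm T}Aw_-,\qquad \|w_+\|_\Sigma^2+\|w_-\|_\Sigma^2\leqslant1 .
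$$

We have used at most $(d+1)^2+2(d+1)\leqslant4d^2$ tail bounds, so (S3) fails with probability at most $8d^2\exp\{-\min(n_0,n_1)\tau^2/4\}$. By (S2) and the convergence of $n_k/n$, this is at most $8d^{-C_2}$ for large $n$ when $C_0$ is large enough.

*Step 2: comparing the objective at two points.* Suppose that (S3) holds. By (2), any $h\in\mathbb R^d$ is a linear combination of members of $T$ whose absolute coefficients sum to $c_0^{1/2}\|h\|_1\leqslant\kappa\|h\|$. Let $g=\hat\Sigma\beta^*-\hat\delta=A\beta^*-(\hat\delta-\delta)$. By linearity, (S3) gives, for every $h$,

$$
\begin{gathered}
|h^{\mathrm T}Ah|\leqslant\tau\kappa^2\|h\|^2,\qquad |h^{\mathrm T}(\hat\mu-\mu)|\leqslant\tau\kappa\|h\|,\\
|h^{\mathrm T}g|\leqslant\tau\kappa(\Delta^{1/2}+2)\|h\|=\lambda_n\|h\|/2 .
\end{gathered}\tag{S4}
$$

The last bound and $\|\beta^*+h\|\geqslant\|h\|-b$ show that

$$
\begin{aligned}
F(\beta^*+h)-F(\beta^*)&=\tfrac12h^{\mathrm T}\hat\Sigma h+h^{\mathrm T}g+\lambda_n(\|\beta^*+h\|-b)\\
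&\geqslant\tfrac12\bigl(h^{\mathrm T}\hat\Sigma h+\lambda_n\|h\|-4\lambda_nb\bigr).
\end{aligned}\tag{S5}
$$

As $\hat\Sigma$ is positive semidefinite, the continuous function $F$ tends to infinity with $\|h\|$ and so has a minimizer. For any minimizer $\hat\beta=\beta^*+h$, the left-hand side of (S5) is nonpositive. Hence $h^{\mathrm T}\hat\Sigma h\leqslant4\lambda_nb$, $\|h\|\leqslant4b$ and $\|\hat\beta\|\leqslant5b$. By (S4) and $4\tau\kappa\leqslant\lambda_n$,

$$
\begin{aligned}
D_n&=h^{\mathrm T}\hat\Sigma h-h^{\mathrm T}Ah+4|\hat\beta^{\mathrm T}(\hat\mu-\mu)|\\
&\leqslant4\lambda_nb+16\tau\kappa^2b^2+20\tau\kappa b\leqslant9\lambda_nb+16\tau\kappa^2b^2 .
\end{aligned}
$$

By (S1) and (S2) respectively, $\lambda_nb$ and $2\tau\kappa^2b^2$ are each at most $C_0c_0^{1/2}\varphi_nb^2$. Thus $D_n\leqslant\epsilon_n$. ∎

### *Proof of Theorem 1*

For large $n$, we have $\epsilon_n<c_0^{-1}\leqslant\Delta$. On the event in Lemma 2, the optimality of the Bayes rule, Lemma 1 and Proposition 1 give

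$$
B(\Delta)\leqslant R_n\leqslant B(\Delta-\epsilon_n)\leqslant(1-\epsilon_n/\Delta)^{-1/2}e^{\epsilon_n/8}B(\Delta).
$$

The result follows because $1/\Delta\leqslant c_0$ and $\epsilon_n\to0$. ∎

### *Proof of Theorem 2*

A classifier that uses one data type cannot beat the Bayes rule for that type, so $R_{1n}\geqslant B(\Delta_p)$. Whenever $D_n<c_1$, we have $\Delta-D_n>\Delta_p\geqslant0$, and Lemma 1 and Proposition 1 give

$$
\frac{R_{2n}}{R_{1n}}\leqslant\frac{B(\Delta-D_n)}{B(\Delta_p)}\leqslant\exp\{-(\Delta-\Delta_p-D_n)/8\}.
$$

It remains to show that $D_n\to0$ in probability, since then $\mathrm{pr}(D_n\leqslant\eta_n)\to1$ for some deterministic $\eta_n\to0$. When $d\to\infty$, this is immediate from Lemma 2.

When $d$ does not diverge, the probability bound in Lemma 2 does not tend to one, but a classical argument applies. By passing to subsequences, it suffices to treat constant $d$. The distributions of $\Sigma^{-1/2}A\Sigma^{-1/2}$ and $\Sigma^{-1/2}(\hat\mu_k-\mu_k)$ do not depend on the parameters, and both quantities are $O_{\mathrm p}(n^{-1/2})$ by the central limit theorem. With probability tending to one, $\hat\Sigma-\Sigma/2$ is therefore positive definite and the minimizer $\hat\beta=\beta^*+h$ exists. The equality in (S5) then gives

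$$
\|h\|_\Sigma^2/4\leqslant\|\Sigma^{-1/2}g\|_2\,\|h\|_\Sigma+\lambda_nb .
$$

By (S1) and Condition 3, $\lambda_nb\to0$ and $\Delta/n\to0$, so $\|\Sigma^{-1/2}g\|_2=O_{\mathrm p}\{(\Delta^{1/2}+1)n^{-1/2}\}=o_{\mathrm p}(1)$. Hence $\|h\|_\Sigma=o_{\mathrm p}(1)$. Also $|\hat\beta^{\mathrm T}(\hat\mu-\mu)|\leqslant(\Delta^{1/2}+\|h\|_\Sigma)\,O_{\mathrm p}(n^{-1/2})=o_{\mathrm p}(1)$, and so $D_n=o_{\mathrm p}(1)$. ∎
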